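\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ww}{\mathbf{w}}

\begin{document}

\title{An elementary proof of the Hopf bifurcation theorem for multi-topic belief dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a self-contained proof of the theorem of Bizyaeva, Franci, and Leonard on the onset of belief oscillations over signed networks. We assume that the saturations are odd and $C^3$, and that indecision loses stability through one simple pair of nonreal eigenvalues. With the squared amplitude as a coordinate, the existence, direction, stability, and pattern of the oscillations follow from the first derivatives of one return map. Direction and stability are decided when a cubic coefficient is nonzero. The theorem is proved in corrected form. Counterexamples show that the printed coefficient has an extra factor, that uniqueness of the center manifold requires a fixed cut-off, and that the amplitude criterion is an equivalence only at leading order.
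\end{abstract}

\section{Introduction}

A network of agents that weighs several related topics need not settle on fixed beliefs. To design such a network one must know when its beliefs start to oscillate, whether the oscillation is stable, and how it is shared among agents and topics.

Bizyaeva, Franci, and Leonard \cite[Theorem IV.3]{BFL} address these questions for a version of the nonlinear model of \cite{TAC}, which they develop further in \cite{BFL2}. Their proof is brief because it invokes several substantial results. It takes the center manifold theorem and the Hopf theorem from \cite{GH}. It takes from \cite[Chapter VIII]{GS} the Lyapunov--Schmidt reduction on a space of periodic functions, the formula for the cubic term of the reduced equation, and the exchange of stability theorem.

The proof given here invokes none of these. We use the squared amplitude $s$ twice: as the small parameter of a rescaled model, and as a coordinate on a Poincar\'e section. The return map then takes the form $(s,y)\mapsto(se^{2g},Y)$, is $C^1$ up to $s=0$, and is explicit there. The implicit function theorem gives its fixed points. A single derivative, $\partial_s g$, gives both their direction and their stability. No normal form, reduction to two dimensions, or perturbation of a double Floquet multiplier is needed. The center manifold enters only afterwards, and we construct it directly.

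The ingredients have classical sources. Rescaling by the amplitude and applying the implicit function theorem is Hopf's method \cite{Hopf}. Return maps on a center manifold are used in \cite{MM}, averaging in \cite{CMP}, and function space methods in \cite{CR,GS}. The squared amplitude is also the variable of the reduced equation in \cite{GS}. Dividing the stable coordinates by the amplitude before forming a return map is done in dimension three in \cite{BGM}. Our center manifold is obtained by the Lyapunov--Perron method \cite{Van}. What we add is an arrangement of these ideas in which first derivatives suffice.

This paper makes two contributions. 1) We prove all three parts of the theorem, in corrected form, under its original hypotheses and for $C^3$ saturations. 2) We show by examples that the corrections are necessary. In particular, the printed coefficient can predict stable oscillations where they are unstable.

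Section~\ref{sec:prelim} lists the tools and Section~\ref{sec:model} recalls the model. Section~\ref{sec:main} constructs the return map and states the theorem. Section~\ref{sec:ex} compares it with the printed statement. The Appendix completes the proof.

\section{Mathematical preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\langle \ww,\vv\rangle=\overline{\ww}^T\vv$, and use $\otimes$ and $\odot$ for the Kronecker and entrywise products. Scalar functions, powers, and $|\cdot|^2$ act on vectors entrywise. An eigenvalue is \emph{leading} if its real part is maximal. The \emph{amplitude} of a periodic function is its maximum modulus. Its \emph{phase} is the argument of its first Fourier coefficient.

\subsection{Standard facts}

We use the contraction principle, the implicit function theorem, and the $C^1$ dependence of solutions of a $C^1$ differential equation on time, initial state, and parameters. We also use linearized stability \cite[Section 1.5]{GH}: a periodic orbit is locally asymptotically stable if all eigenvalues of the derivative of its return map have modulus less than $1$, and is unstable if one has modulus greater than $1$.

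\subsection{Center manifolds}

Consider $\dot x=Ax+f(x)$ with $f\in C^1$, $f(0)=0$, and $Df(0)=0$. A \emph{center manifold} is a locally invariant $C^1$ manifold through $0$, tangent there to the spectral subspace of $A$ for the eigenvalues on the imaginary axis. A \emph{cut-off} of $f$ is a bounded $C^1$ map $\tilde f$ that equals $f$ near $0$ and has $\sup\|D\tilde f\|$ below a threshold depending on $A$, specified in the Appendix. If $\chi$ is a bump function equal to $1$ near $0$, then $\chi(x/r)f(x)$ is a cut-off for small $r>0$.

\section{Belief formation model}\label{sec:model}

Let $z_{ij}$ be the belief of agent $i\le N_a$ on topic $j\le N_o$, and let $Z=(z_{ij})\in\R^N$ with $N=N_aN_o$. The communication graph and the belief system graph have adjacency matrices $A_a$ and $A_o$, with entries in $\{0,\pm1\}$ and zero diagonals. For gains $\alpha,\beta,\gamma,\delta\ge0$ put
\begin{gather*}
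P=(\alpha I+\gamma A_a)\otimes I,\qquad Q=(\beta I+\delta A_a)\otimes I,\\
R=I\otimes A_o .
\end{gather*}
The model of \cite{BFL}, with resistance $d>0$ and attention $u\ge0$, is
\begin{multline}\label{eq:model}
\dot z_{ij}=-dz_{ij}+uS_1\big((PZ)_{ij}\big)\\
+u\sum_{l}S_2\big((A_o)_{jl}(QZ)_{il}\big).
\end{multline}
The saturations $S_1,S_2$ are odd, with $S_r'(0)=1$. Their smoothness is left implicit in \cite{BFL}, and we take them to be $C^3$.

Since $S_2$ is odd, the factor $(A_o)_{jl}\in\{0,\pm1\}$ can be moved outside it. Thus \eqref{eq:model} reads
\begin{equation}\label{eq:F}
\dot Z=-dZ+uF(Z),\quad F(Z)=S_1(PZ)+RS_2(QZ).
\end{equation}
The linear part of $F$ is $L=P+RQ$. There is no quadratic part, and the cubic part is
\[
C(Z)=\tfrac16S_1'''(0)(PZ)^3+\tfrac16S_2'''(0)R(QZ)^3 .
\]

\section{Indecision-breaking and the return map}\label{sec:main}

The Jacobian at the indecision state $Z=0$ is $-dI+uL$. The hypotheses of \cite[Theorem IV.3]{BFL} therefore amount to the following.

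\begin{assumption}\label{ass}
Counted with multiplicity, the leading eigenvalues of $L$ are a single pair $\Lambda=K+\ii\nu$ and $\overline\Lambda$, with $K>0$ and $\nu>0$.
\end{assumption}

Set $u^*=d/K$ and $\tau=2\pi/\nu$. Triangularizing $A_a$ and $A_o$ triangularizes $L$. Hence there are eigenvalues $\lambda$ of $A_a$ and $\mu$ of $A_o$ with
\[
\Lambda=p+\mu q,\qquad p=\alpha+\gamma\lambda,\qquad q=\beta+\delta\lambda .
\]
In particular $\nu=\im(\gamma\lambda+\beta\mu+\delta\lambda\mu)$. Choose eigenvectors with $A_a\vv_a=\lambda\vv_a$ and $\overline{\ww}_a^TA_a=\lambda\overline{\ww}_a^T$, and likewise $\vv_o,\ww_o$ for $A_o$ and $\mu$. Put $\vv=\vv_a\otimes\vv_o$ and $\ww=\ww_a\otimes\ww_o$. These are right and left eigenvectors of $P,Q,R,L$ for the eigenvalues $p,q,\mu,\Lambda$. Since $\Lambda$ is simple, we can normalize $\langle\ww,\vv\rangle=2$. Since $\Lambda\ne\overline\Lambda$, we have $\langle\ww,\overline\vv\rangle=0$. Define
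\begin{multline}\label{eq:b}
b=\re\Big[\big(S_1'''(0)\,p|p|^2+S_2'''(0)\,\mu q|q|^2\big)\\
\times\langle\ww,|\vv|^2\odot\vv\rangle\Big].
\end{multline}

\begin{proposition}[Linear and cubic terms]\label{prop}
Let Assumption~\ref{ass} hold and let $E=\{y\in\R^N:\langle\ww,y\rangle=0\}$.

1) Each $Z\in\R^N$ is uniquely $\re(\xi\vv)+y$ with $\xi\in\mathbb C$ and $y\in E$, and $\xi=\langle\ww,Z\rangle$. The map $B=e^{\tau(L-KI)}|_E$ has all its eigenvalues in the open unit disc.

2) We have
\[
\re\frac1{2\pi}\int_0^{2\pi}e^{-\ii\theta}\big\langle\ww,C(\re(e^{\ii\theta}\vv))\big\rangle\,d\theta=\frac b{16}.
\]
\end{proposition}

\begin{proof}
1) The normalization gives $\langle\ww,\re(\xi\vv)\rangle=\xi$. The space $E$ is $L$-invariant and carries the eigenvalues other than $\Lambda,\overline\Lambda$. Their real parts are less than $K$.

2) For $z\in\mathbb C$, the coefficient of $e^{\ii\theta}$ in $(\re(ze^{\ii\theta}))^3$ is $\frac38|z|^2z$. Apply this to the entries of $P\vv=p\vv$ and $Q\vv=q\vv$, and use $\langle\ww,R\,\cdot\rangle=\mu\langle\ww,\cdot\rangle$.
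\end{proof}

Let $\Sigma$ be the half-hyperplane on which $\langle\ww,Z\rangle$ is real and positive. We give it the coordinates $(s,y)$ defined by
\[
Z=\sqrt s\,(\re\vv+y),\qquad s>0,\quad y\in E .
\]
In these coordinates the return map extends to zero amplitude.

\begin{lemma}[Return map]\label{lem}
Let Assumption~\ref{ass} hold. There are $C^1$ functions $T,g,Y$ of $(s,y,u)$ near $(0,0,u^*)$ such that, for $s>0$, the solution of \eqref{eq:model} starting at $(s,y)\in\Sigma$ first returns to $\Sigma$ at time $T$, transversally, at the point
\begin{equation}\label{eq:map}
(se^{2g},\,Y).
\end{equation}
Moreover $T(0,y,u)=\tau/u$ and
\begin{gather}
g(0,y,u)=\tau(K-d/u),\qquad Y(0,y,u)=By,\label{eq:zero}\\
\partial_sg(0,0,u^*)=\tau b/16.\label{eq:gs}
\end{gather}
\end{lemma}

\begin{proof}
For $S\in\{S_1,S_2\}$, consider the function of $(s,x)$ equal to $S(\sqrt s\,x)/\sqrt s$ for $s>0$ and to $x+sS'''(0)x^3/6$ for $s\le0$. It is $C^1$. Indeed, for $s=\epsilon^2>0$ its partial derivatives are
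\[
S'(\epsilon x)\quad\text{and}\quad\frac{\epsilon xS'(\epsilon x)-S(\epsilon x)}{2\epsilon^3},
\]
and by Taylor's formula they tend locally uniformly to $1$ and $S'''(0)x^3/6$ as $\epsilon\to0$. So the substitution $Z=\sqrt sX$ turns \eqref{eq:F} into a problem that is $C^1$ across $s=0$:
\begin{equation}\label{eq:X}
\dot X=-dX+uF_s(X),\qquad X(0)=\re\vv+y .
\end{equation}
Here $F_s(X)=LX+sC(X)+o(s)$, locally uniformly in $X$.

Let $\xi(t)=\langle\ww,X(t)\rangle$. At $s=0$ the problem is linear and $\xi(t)=e^{(u\Lambda-d)t}$. Its argument grows at rate $u\nu$ and reaches $2\pi$ at time $\tau/u$. For $(s,y,u)$ near $(0,0,u^*)$ the argument still grows at a positive rate, and by the implicit function theorem it reaches $2\pi$ at a $C^1$ time $T$. Put
\[
g=\log\xi(T),\qquad Y=X(T)/\xi(T)-\re\vv\in E .
\]
This gives \eqref{eq:map}. At $s=0$ we have $X(T)=e^{\tau(K-d/u)}(\re\vv+By)$, which gives \eqref{eq:zero}.

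Finally take $y=0$ and $u=u^*$. Since $\re(u^*\Lambda-d)=0$,
\[
g=\re\int_0^T\frac{\dot\xi}{\xi}\,dt
=s\,u^*\re\int_0^T\frac{\langle\ww,C(X)\rangle}{\xi}\,dt+o(s).
\]
At $s=0$ we have $\xi=e^{\ii\theta}$ and $X=\re(e^{\ii\theta}\vv)$, with $\theta=u^*\nu t$. Divide by $s$, let $s\to0$, and apply Proposition~\ref{prop} to get \eqref{eq:gs}.
\end{proof}

We can now state the main result. Write $v_{ij}=(\vv_a)_i(\vv_o)_j$.

\begin{theorem}[Hopf bifurcation]\label{thm}
Consider \eqref{eq:model} with odd $C^3$ saturations satisfying $S_r'(0)=1$. Let Assumption~\ref{ass} hold and let $b$ be given by \eqref{eq:b}.

1) A 3-dimensional center manifold $W^c\subset\R^N\times\R$ passes through $(0,u^*)$, tangent to $V=\operatorname{span}\{\re\vv,\im\vv\}\times\R$. It is unique for each cut-off: the cut-off system has exactly one invariant graph of a bounded function over $V$. A continuous family $(Z_s(t),u_s)$, $0<s<s_0$, of nonconstant periodic solutions bifurcates from $(0,u^*)$ along $W^c$. It contains every nonconstant periodic orbit lying in a small enough neighborhood of $(0,u^*)$.

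2) As $s\to0$,
\begin{equation}\label{eq:us}
u_s=u^*-\frac{u^*b}{16K}\,s+o(s).
\end{equation}
If $b<0$, the orbits occur for $u>u^*$ and are locally asymptotically stable. If $b>0$, they occur for $u<u^*$ and are unstable.

3) The least period is $T_s=2\pi/(u^*\nu)+O(s)$, and uniformly in $t$,
\begin{equation}\label{eq:shape}
Z_s(t)=\sqrt s\,\big(\re(e^{2\pi\ii t/T_s}\vv)+O(s)\big).
\end{equation}
If $v_{ij}v_{kl}\neq0$, the phase difference between $z_{ij}$ and $z_{kl}$ is $\arg v_{ij}-\arg v_{kl}+O(s)$. The amplitude of $z_{ij}$ is $\sqrt s\,(|v_{ij}|+O(s))$. It therefore exceeds that of $z_{kl}$ at order $\sqrt s$ if and only if $|v_{ij}|>|v_{kl}|$.
\end{theorem}

Statements 1) and 3) do not require $b\ne0$. When $b\neq0$, \eqref{eq:us} shows that $s$ is comparable to $|u-u^*|$.

\section{Examples and the printed statement}\label{sec:ex}

Theorem~\ref{thm} differs from \cite[Theorem IV.3]{BFL} in one convention and three points of substance. As to the convention, the wording there attaches the right eigenvectors to $\overline\lambda,\overline\mu$. With that pairing one must conjugate the inner product in \eqref{eq:b} and negate the phases. The other three points are forced by the following examples, in which $d=1$.

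\subsection{Multiple topics: the cubic coefficient}

The coefficient printed in \cite[(7)]{BFL}, which we call $\hat b$, has an extra factor $|\mu|^2$ in the $S_2$ term of \eqref{eq:b}. It is the correct coefficient for a different model, in which the sum over $l$ in \eqref{eq:model} is placed inside $S_2$. Our proof covers that model as well: replace $(Q,R)$ by $(RQ,I)$, and hence $(q,\mu)$ by $(\mu q,1)$.

For \eqref{eq:model} itself, $b$ and $\hat b$ can have opposite signs. Take three mutually antagonistic agents, so that $A_a$ has eigenvalues $-2,1,1$, and let
\[
A_o=\begin{pmatrix}0&1&1&-1\\1&0&1&1\\-1&1&0&1\\-1&-1&1&0\end{pmatrix}.
\]
Its eigenvectors are $(1,\zeta,\zeta^2,\zeta^3)$ with $\zeta^4=-1$. Its eigenvalues $\zeta+\zeta^2-\zeta^3$ are the four numbers $\pm\sqrt2\pm\ii$. Let $\alpha=\beta=0$, $\gamma=1$, $\delta=3$, $S_1(x)=\frac18\tanh 8x$, and $S_2=\tanh$.

The eigenvalues of $L$ have the form $\lambda(1+3\mu)$. Since $6\sqrt2-2>1+3\sqrt2$, Assumption~\ref{ass} holds with $\lambda=-2$ and $\mu=-\sqrt2-\ii$. We may take all $|v_{ij}|=1$, so the inner product in \eqref{eq:b} equals $2$ under either convention. With $p=-2$, $q=-6$, $S_1'''(0)=-128$, $S_2'''(0)=-2$, and $|\mu|^2=3$, we find
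\begin{align*}
b&=2(1024-432\sqrt2)>0,\\
\hat b&=2(1024-1296\sqrt2)<0 .
\end{align*}
The oscillations are subcritical and unstable, whereas $\hat b$ predicts that they are supercritical and stable.

\subsection{Single topic: amplitudes and center manifolds}

Take $\alpha=0$, $\gamma=1$, $S_1=\tanh$, and five agents obeying
\begin{align*}
\dot z_i&=-z_i-u\tanh z_{i+1}\qquad(i=1,2,3\text{ cyclically}),\\
\dot z_4&=-z_4,\\
\dot z_5&=-z_5+u\tanh(z_1+z_2+z_3).
\end{align*}
The eigenvalues of $L$ are $e^{\pm\ii\pi/3},-1,0,0$. Thus $\Lambda=e^{\ii\pi/3}$, $\vv=(1,-\Lambda,\Lambda^2,0,0)$, and $b=-2$.

\subsubsection{Equal moduli allow unequal amplitudes}
Here $v_4=v_5=0$, and $z_4\equiv0$ on every periodic orbit. Suppose also $z_5\equiv0$. Then $z_1+z_2+z_3\equiv0$, and adding the first three equations gives $\sum_{i\le3}\tanh z_i\equiv0$. The addition formula for $\tanh$ now forces $z_1z_2z_3\equiv0$. For small $s$ this contradicts \eqref{eq:shape} at $t=0$. So $z_5$ has larger amplitude than $z_4$, and the equivalence in statement 3) needs its restriction to order $\sqrt s$.

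\subsubsection{The center manifold depends on the cut-off}
This phenomenon is classical \cite{Sij}. We verify it here using the construction in the Appendix. Let $x'$ consist of $u-u^*$ and all beliefs except $z_4$. Choose a cut-off that depends only on $x'$ and has no $z_4$ component. Its manifold $W^c$ lies in $\{z_4=0\}$.

By Lemma~\ref{lem}, $g(s,y,u^*)=s(\tau b/16+o(1))$ as $(s,y)\to0$. Since $b<0$, it follows from \eqref{eq:flat} that $W^c$ contains a nonconstant trajectory tending to $(0,u^*)$. Add to the $z_4$ equation a small bump function $\psi(x')\ge0$ that vanishes near $0$ and is positive at the initial point $x'(0)$ of this trajectory. The result is another cut-off. Its manifold contains the trajectory with the same $x'(t)$ and with
\[
z_4(t)=\int_{-\infty}^te^{r-t}\psi(x'(r))\,dr ,
\]
which is positive for $t\ge0$ and tends to $0$. The two center manifolds thus differ in every neighborhood of $(0,u^*)$.

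\section*{Appendix: proof of Theorem \ref{thm}}

\emph{The periodic orbits.} A point $(s,y)\in\Sigma$ is fixed by \eqref{eq:map} exactly when
\begin{equation}\label{eq:fix}
g(s,y,u)=0,\qquad Y(s,y,u)-y=0 .
\end{equation}
By \eqref{eq:zero}, these equations hold at $(0,0,u^*)$. Their Jacobian in $(u,y)$ there is $\operatorname{diag}(\tau K/u^*,\,B-I)$, which is invertible. So their solutions near this point form one $C^1$ curve $(s,y_s,u_s)$. For $s>0$ it gives nonconstant periodic solutions $Z_s$ with least period $T_s=T(s,y_s,u_s)$.

\emph{Statement 2).} Differentiate $g(s,y_s,u_s)=0$ at $s=0$, where $\partial_yg=0$. This gives $\tau b/16+(\tau K/u^*)\,\partial_su_s=0$, which is \eqref{eq:us}.

The derivative of \eqref{eq:map} at the fixed point is
\[
D_s=\begin{pmatrix}1+2s\,\partial_sg&2s\,\partial_yg\\ \partial_sY&\partial_yY\end{pmatrix}
\xrightarrow[s\to0]{}\begin{pmatrix}1&0\\ *&B\end{pmatrix}.
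\]
Hence $N-2$ of its eigenvalues tend to those of $B$, inside the unit disc. The remaining eigenvalue $\rho_s$ is real and tends to $1$. Compute $\det(I-D_s)$ once from the eigenvalues, and once by factoring $-2s$ out of the first row:
\begin{multline*}
(1-\rho_s)\big(\det(I-B)+o(1)\big)\\
=-2s\Big(\frac{\tau b}{16}\det(I-B)+o(1)\Big).
\end{multline*}
Therefore $\rho_s=1+\tau bs/8+o(s)$. For small $s>0$ the orbit is asymptotically stable if $b<0$ and unstable if $b>0$.

\emph{Statement 3).} The period $T_s$ and the solution of \eqref{eq:X} with data $(s,y_s,u_s)$ are $C^1$ in $s$. At $s=0$ they equal $\tau/u^*$ and $\re(e^{\ii u^*\nu t}\vv)$. This gives \eqref{eq:shape} on one period, and hence for all $t$. The claims on phases and amplitudes follow by taking first Fourier coefficients and maxima.

\emph{The center manifold.} Put $x=(Z,u-u^*)$ and adjoin $\dot u=0$. The system becomes $\dot x=Ax+f(x)$ with $A=(u^*L-dI)\oplus0$, $f(0)=0$, and $Df(0)=0$. Let $\Pi$ project onto $V$ along $E\times\{0\}$, and let $\Pi'=I-\Pi$. By Assumption~\ref{ass} there are $c,\kappa>0$ with $\|e^{tA}\Pi\|\le c$ for all $t$ and $\|e^{tA}\Pi'\|\le ce^{-2\kappa t}$ for $t\ge0$. Fix a cut-off with $\sup\|D\tilde f\|<\kappa/(4c)$.

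Let $\mathcal B$ be the Banach space of continuous paths on $(-\infty,0]$ such that $e^{\kappa t}x(t)\to0$ as $t\to-\infty$, with norm $\sup e^{\kappa t}\|x(t)\|$. Define
\[
(\mathcal G\phi)(t)=\int_0^t\!e^{(t-r)A}\Pi\phi(r)\,dr+\int_{-\infty}^t\!\!e^{(t-r)A}\Pi'\phi(r)\,dr .
\]
Each integral has operator norm at most $c/\kappa$. Paths of compact support are dense in $\mathcal B$ and have bounded images, so $\mathcal G$ maps $\mathcal B$ to itself. The solutions of $\dot x=Ax$ in $\mathcal B$ are exactly those in $V$. Hence $x\in\mathcal B$ solves the cut-off system with $\Pi x(0)=a$ if and only if
\[
x=e^{tA}a+\mathcal G\tilde f(x).
\]
The right side is a $\frac12$-contraction. It has a unique fixed point $x_a$, which is Lipschitz in $a\in V$.

Let $W^c$ be the graph of $h(a)=\Pi'x_a(0)$, which is bounded because $\tilde f$ is. It consists of the points whose backward trajectory lies in $\mathcal B$, so it is invariant. On any invariant graph of a bounded function over $V$, trajectories grow at most linearly and so lie in $\mathcal B$. Such a graph therefore equals $W^c$.

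To see that $h$ is $C^1$, fix $a,\eta\in V$ and let $U\in\mathcal B$ be the fixed point of the $\frac12$-contraction $U\mapsto e^{tA}\eta+\mathcal G(D\tilde f(x_a)U)$. The paths
\begin{gather*}
\epsilon^{-1}\big(\tilde f(x_a+\epsilon U)-\tilde f(x_a)\big)-D\tilde f(x_a)U,\\
\big(D\tilde f(x_{a'})-D\tilde f(x_a)\big)U
\end{gather*}
tend to $0$ locally uniformly in $t$, as $\epsilon\to0$ and $a'\to a$ respectively. Both are bounded by a constant times $\|U(t)\|$, so they tend to $0$ in $\mathcal B$. A point that a $\frac12$-contraction moves by $\ell$ lies within $2\ell$ of the fixed point. The first limit thus gives $x_{a+\epsilon\eta}=x_a+\epsilon U+o(\epsilon)$, and the second shows that $U$ is continuous in $a$. So $h$ has continuous partial derivatives. At $a=0$ we have $x_0=0$ and $U=e^{tA}\eta$, whence $h(0)=0$ and $Dh(0)=0$.

\emph{All small periodic orbits.} Periodic orbits and equilibria near $(0,u^*)$ are bounded solutions of the cut-off system, so they lie in $W^c$. This applies to the orbits $Z_s$ and to the points $(0,u)$. Since $h$ vanishes at the latter and $Dh$ is continuous with $Dh(0)=0$,
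\begin{equation}\label{eq:flat}
Z-\re(\langle\ww,Z\rangle\vv)=o(|\langle\ww,Z\rangle|)\quad\text{on }W^c
\end{equation}
as $(Z,u)\to(0,u^*)$. Along a small nonconstant periodic orbit, $\langle\ww,Z\rangle$ is therefore nonzero, with logarithmic derivative near $\ii u^*\nu$. So the orbit meets $\Sigma$, at points with $(s,y)$ small.

For fixed $u$, the set $W^c\cap\Sigma$ is a curve parametrized by $s$. For small $s$ the return map acts on this parameter continuously and injectively, and tends to $0$ with $s$. It is thus increasing, and its periodic points are fixed points. The orbit therefore satisfies \eqref{eq:fix} and is one of the $Z_s$. This completes statement 1). \hfill$\square$

\end{document}
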